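# A short proof of a computable error bound for standard and sketched rational Krylov methods for Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the error bound of Zhang and Xue [arXiv:2611.33684] for the standard and the sketched rational Krylov subspace methods applied to $AX+XA^T+bb^T=0$. We expand the resolvent by a telescoping sum, and the remaining steps use Cauchy's theorem and the Schwarz lemma. Neither the matrix exponential nor the theory of Faber–Dzhrbashyan series is needed. The bound comes out slightly sharper, with an explicit convergence factor. Geometric convergence is proved for every admissible set enclosing the numerical ranges. The numerical constants are proved for convex sets, and a separate counterexample shows that they are not valid for arbitrary sets.

## 1. Introduction

Our subject is the error of rational projection methods for the Lyapunov equation
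$$AX+XA^T+bb^T=0, \tag{1.1}$$
with a stable matrix $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The solution is the controllability Gramian of the pair $(A,b)$, and low-rank approximations to it are a basic tool in model reduction. The rational Krylov subspace method (RKSM) obtains such an approximation from a small projected equation; see the survey [11].

The convergence of these methods has been studied through expansions in Faber–Dzhrbashyan (FD) rational functions, for the extended Krylov subspace in [9] and for general poles in [6]. Beckermann [2] bounded the residual by working with the error of projected resolvents. When the projection is sketched, the basis is no longer orthonormal. The polynomial case of this situation is analyzed in [10].

Zhang and Xue [16, Theorem 4.3] gave a computable bound that covers both the standard and the sketched RKSM, and they deduced geometric convergence from it. Their proof writes $X$ as an integral of exponentials and applies the FD expansion theorem [12, Ch. XIII], which requires some boundary regularity. It then uses an exactness theorem for rational functions, norm estimates from [14], and the decay of Fourier coefficients. Their later paper [15] treats Sylvester equations by exactness and interpolation of the exponential, with a different bound involving resolvent norms.

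In this paper we derive the theorem of [16] directly from the resolvent, without any of these results. One algebraic identity replaces the exactness theorem. One telescoping sum replaces the expansion theorem, and the estimate that makes this sum converge also gives the convergence rate.

Several of the ideas are borrowed. Comparing two double series with a common leading block is the plan of [6, 9, 16]. The interpolation property of projected resolvents is familiar in model reduction [8], and our identity (3.2) is an oblique version of the error representation in [2]. The telescoping sum is the classical Christoffel–Darboux formula for rational orthogonal functions; cf. [13]. The double contour integral for $X$ can be found in [5]. The positivity argument in Lemma 3.3 is Carathéodory's coefficient estimate, which was used for Faber polynomials and Faber transforms of matrices in [1, 3, 4].

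Section 2 fixes the notation and recalls the result of [16], including two necessary corrections to its statement. Section 3 contains the whole proof. Section 4, which the proof does not use, justifies the corrections by counterexamples. Section 5 concludes.

## 2. Background

Throughout, $\|\cdot\|$ is the 2-norm and $W(\cdot)$ is the numerical range. As in [16], we scale so that $\|b\|=1$.

### 2.1. Standard and sketched RKSM

Let $z_1,\dots,z_{m-1}$ be the poles, which may be repeated or infinite. Let $q(z)$ be the product of the factors $z-z_j$ over the finite poles. The columns of the $n\times m$ matrix $V$ form a basis of
$$\mathcal Q_m=\{p(A)q(A)^{-1}b:\ \deg p\le m-1\},$$
and the first column $v_1$ is a positive multiple of $b$.

The standard method has orthonormal $V$ and uses $L=V^*$. The sketched method uses $L=(SV)^\dagger S$, where $SV$ has full column rank. We need only the relation $LV=I$. Put
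$$T=LAV,\qquad c=Lb=e_1/\|v_1\|,\qquad \gamma_m=\|V\|^2/\|v_1\|^2 .$$
The approximate solution is $X_m=VYV^*$, where $TY+YT^*+cc^*=0$.

### 2.2. Mapped poles and coefficients

Let $E$ be a compact connected subset of the open left half-plane, with more than one point and with connected complement. Let $\psi$ map $\{|w|>1\}$ conformally onto the complement of $E$, with $\psi(\infty)=\infty$, and let $\phi=\psi^{-1}$. We always assume that
$$W(A)\subset E,\qquad W(T)\subset E,\qquad z_1,\dots,z_{m-1}\notin E. \tag{2.1}$$
For the standard method, the second inclusion follows from the first.

Set $\alpha_j=1/\overline{\phi(z_j)}$ for $j<m$ and $\alpha_j=0$ for $j\ge m$. The Blaschke products and the Takenaka–Malmquist functions are
$$B_k(\zeta)=\prod_{j=1}^k\frac{|\alpha_j|}{\alpha_j}\,\frac{\alpha_j-\zeta}{1-\overline{\alpha_j}\zeta},\qquad 
\varphi_k(\zeta)=\frac{\sqrt{1-|\alpha_k|^2}}{1-\overline{\alpha_k}\zeta}\,B_{k-1}(\zeta),$$
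where $|0|/0=1$. Write $h_k(w)=\overline{\varphi_k(1/\overline w)}$, which is analytic for $|w|\ge1$.

We denote by $\langle f\rangle_t$ the mean of $f$ over the circle of radius $t$ about the origin. Fix $\tau>1$ such that $\operatorname{Re}\psi<0$ on $|w|=\tau$. The coefficients of [16, §4.2.2] are the double means
$$\beta_{k,\ell}=-\bigg\langle\!\!\bigg\langle \frac{h_k(w)\,\overline{h_\ell(w')}}{\psi(w)+\overline{\psi(w')}}\bigg\rangle\!\!\bigg\rangle_{\tau} \tag{2.2}$$
over $|w|=|w'|=\tau$. They satisfy $\beta_{\ell,k}=\overline{\beta_{k,\ell}}$. By Cauchy's theorem they do not depend on $\tau$, and by dominated convergence they may also be computed with $\tau=1$. (The special cases of this definition written out in [16] have $e^{-i\eta}$ for $e^{i\eta}$ in the factor $\varphi_\ell$. We use the definition itself.)

We need one estimate. Let $|\alpha_j|\le a<1$ for all $j$, and fix $\rho$ with
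$$\rho_0:=\frac{1+a\tau}{a+\tau}<\rho<1 .$$
Define $\sigma\in(1,1/a)$ by $(\sigma-a)/(1-a\sigma)=\rho/\rho_0$. Then $\sigma\le\rho/\rho_0<\tau$. Each Blaschke factor has modulus at most $\rho/\rho_0$ on the circle of radius $\sigma$, and at most $\rho_0$ on the circle of radius $1/\tau$. With $s_k(t)=\max_{|\zeta|=t}|\varphi_k(\zeta)|$, it follows that
$$|B_k(\zeta)B_k(\xi)|\le\rho^k\quad(|\zeta|=\sigma,\ |\xi|=1/\tau),\qquad s_k(\sigma)\,s_k(1/\tau)\le\frac{\rho^{k-1}}{(1-a\sigma)^2}. \tag{2.3}$$

### 2.3. The bound of Zhang and Xue

Define the weights
$$\mu_k=2s_k(1)+|\varphi_k(0)|=2\sqrt{\frac{1+|\alpha_k|}{1-|\alpha_k|}}+\sqrt{1-|\alpha_k|^2}\prod_{j=1}^{k-1}|\alpha_j| .$$
Note that $\mu_m\le3$ and $\mu_k=2$ for $k>m$. Theorem 4.3 of [16] asserts that
$$\|X-X_m\|\le(1+\gamma_m)\bigg(6\sum_{k=1}^{m-1}\sum_{\ell=m}^\infty\mu_k|\beta_{k,\ell}|+9\sum_{k=m}^\infty\sum_{\ell=m}^\infty|\beta_{k,\ell}|\bigg), \tag{2.4}$$
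and that the error is $\mathcal O(\rho^m)$ for some $\rho<1$ if the $|\alpha_j|$ stay away from $1$.

Two points in that statement need correction.

- The derivation in [16] defines $\gamma_m$ as we do, and its $\mathcal O$-constant contains the factor $1+\gamma_m$. The printed theorem omits the squares in $\gamma_m$. Proposition 4.1 shows that both the squares and the factor are needed.
- No condition on the shape of $E$ is stated. However, the weights come from [16, Lemma 4.2], which would bound all Faber polynomials of $E$ by $3$ on $E$. This is true for convex sets but false in general [7]. Proposition 4.2 shows that (2.4) itself can fail for nonconvex $E$.

## 3. The error bound from the resolvent

For a square matrix $N$ with $W(N)\subset E$, define
$$G_N(w)=w\psi'(w)\,(\psi(w)I-N)^{-1},\qquad M_k(N)=\langle\varphi_kG_N\rangle_\sigma . \tag{3.1}$$
The function $G_N$ is analytic for $1<|w|\le\infty$, and $G_N(\infty)=I$. The mean of any function analytic in this region is its value at infinity. By Cauchy's theorem, any radius in $(1,1/a)$ gives the same $M_k(N)$.

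We show that (i) projection preserves the first $m$ vectors $M_k(A)b$, (ii) $X$ is a double series in the vectors $M_k(A)b$, and (iii) $\|M_k(N)\|\le\mu_k$ when $E$ is convex.

### 3.1. Agreement of the leading coefficients

**Proposition 3.1.** *For $1\le k\le m$ we have $M_k(A)b=VM_k(T)c$.*

*Proof.* Put $D(w)=G_A(w)-VG_T(w)L$ and $z=\psi(w)$. Since $L(zI-A)V=zI-T$, we have $D(w)(zI-A)V=0$. Thus $D(w)$ annihilates $(zI-A)\mathcal Q_m$.

Choose $z_0\in E$ and let $r(t)=(t-z_0)^m/q(t)$. If $q(z)\ne0$, then $(r(z)-r(t))q(t)$ is a polynomial in $t$ of degree $m$ that vanishes at $t=z$. Hence $r(z)b-r(A)b\in(zI-A)\mathcal Q_m$, and so
$$D(w)b=\frac{D(w)\,r(A)b}{r(\psi(w))}. \tag{3.2}$$

The function $1/r(\psi(w))$ is analytic for $1<|w|\le\infty$. Its zeros, listed with multiplicity, are $\phi(z_1),\dots,\phi(z_{m-1}),\infty$. For $k\le m$, the poles of $\varphi_k$ are among the first $m-1$ entries of this list. Therefore $\varphi_kDb$ is analytic for $|w|>1$ and vanishes at infinity, so its mean is zero. ∎

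### 3.2. The solution as a double series

**Proposition 3.2.** *If $W(N)\subset E$, then the solution of $NZ+ZN^*+gg^*=0$ is the absolutely convergent series*
$$Z=\sum_{k,\ell\ge1}\beta_{k,\ell}\,\big(M_k(N)g\big)\big(M_\ell(N)g\big)^* .$$

*Proof.* Write $G=G_N$. We first check that
$$Z=-\bigg\langle\!\!\bigg\langle\frac{G(w)\,gg^*\,G(w')^*}{\psi(w)+\overline{\psi(w')}}\bigg\rangle\!\!\bigg\rangle_\tau . \tag{3.3}$$
Substitute this expression into $NZ+ZN^*$ and use $NG(w)=\psi(w)G(w)-w\psi'(w)I$. The terms with $\psi$ cancel the denominator and give $-\langle G\rangle_\tau\, gg^*\langle G\rangle_\tau^*=-gg^*$. The term with $w\psi'(w)$ and its adjoint vanish. Indeed, the mean of $w\psi'(w)/(\psi(w)+\overline{\psi(w')})$ over $w$ is the winding number of a curve in the left half-plane about a point in the right half-plane. Since $N$ is stable, the solution is unique, and (3.3) follows.

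Next, the identity $(1-\overline\alpha\zeta)(1-\alpha\overline\xi)-(\alpha-\zeta)(\overline\alpha-\overline\xi)=(1-|\alpha|^2)(1-\zeta\overline\xi)$ gives
$$(1-\zeta\overline\xi)\,\varphi_k(\zeta)\overline{\varphi_k(\xi)}=B_{k-1}(\zeta)\overline{B_{k-1}(\xi)}-B_k(\zeta)\overline{B_k(\xi)} .$$
Take $|\zeta|=\sigma$ and $\xi=1/\overline w$ with $|w|=\tau$, and sum over $k$. The sum telescopes, and (2.3) yields
$$\sum_{k\ge1}\varphi_k(\zeta)h_k(w)=\frac{w}{w-\zeta},$$
with absolute and uniform convergence. Multiply by $G(\zeta)$ and average over $\zeta$. By Cauchy's formula, $\sum_k h_k(w)M_k(N)=G(w)$. Inserting this series twice in (3.3) proves the claim. ∎

### 3.3. Size of the remainder

**Lemma 3.3.** *If $E$ is convex and $W(N)\subset E$, then $\|M_k(N)\|\le\mu_k$.*

*Proof.* Let $z\in E$ and $t\ge1$. By convexity, $z+t(\psi(w)-z)\notin E$ for $|w|>1$. The Schwarz lemma at infinity gives $|\phi(z+t(\psi(w)-z))|\ge|w|$, with equality at $t=1$. Taking the logarithmic derivative at $t=1$, we obtain
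$$\operatorname{Re}\frac{\psi(w)-z}{w\psi'(w)}\ge0 .$$
Applied to all $z\in W(N)$, this says that $G_N(w)^{-1}$ has a positive semidefinite Hermitian part. By congruence, $H=G_N+G_N^*$ is positive semidefinite as well.

Let $1<\varrho<1/a$. On $|\zeta|=\varrho$, the function $G_N(\zeta)^*$ is a power series in $\zeta$ with constant term $I$. Hence
$$\langle H\rangle_\varrho=2I,\qquad \langle\varphi_kH\rangle_\varrho=M_k(N)+\varphi_k(0)I .$$
For unit vectors $x$ and $y$ we have $|y^*Hx|\le\frac12(x^*Hx+y^*Hy)$, and the right side has mean $2$. Thus $\|M_k(N)\|\le2s_k(\varrho)+|\varphi_k(0)|$. Let $\varrho\to1$. ∎

Combining these three facts gives the main result.

**Theorem 3.4.** *Assume (2.1), and let $X_m$ come from the standard or the sketched RKSM.*

*(a) If $E$ is convex, then*
$$\|X-X_m\|\le(1+\gamma_m)\sum_{\max\{k,\ell\}>m}\mu_k\mu_\ell\,|\beta_{k,\ell}| . \tag{3.4}$$
*In particular, (2.4) holds.*

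*(b) Let $E$ be convex or not. If $|\alpha_j|\le a<1$ for all $j$ and $\frac{1+a\tau}{a+\tau}<\rho<1$, then*
$$\|X-X_m\|\le C(1+\gamma_m)\rho^m,$$
*where $C$ depends only on $E$, $\tau$, $a$ and $\rho$.*

*Proof.* Put $x_k=M_k(A)b$ and $\tilde x_k=VM_k(T)c$. Propositions 3.1 and 3.2 give
$$X-X_m=\sum_{\max\{k,\ell\}>m}\beta_{k,\ell}\,(x_kx_\ell^*-\tilde x_k\tilde x_\ell^*).$$
If $\nu_k$ bounds both $\|M_k(A)\|$ and $\|M_k(T)\|$, then $\|x_k\|\le\nu_k$ and $\|\tilde x_k\|\le\sqrt{\gamma_m}\,\nu_k$. Therefore
$$\|X-X_m\|\le(1+\gamma_m)\sum_{\max\{k,\ell\}>m}\nu_k\nu_\ell\,|\beta_{k,\ell}| . \tag{3.5}$$

For (a), take $\nu_k=\mu_k$ by Lemma 3.3. The bound (2.4) follows because $|\beta_{k,\ell}|=|\beta_{\ell,k}|$ and $\mu_k\le3$ for $k\ge m$.

For (b), set
$$\kappa=\max_{|\zeta|=\sigma}\frac{|\zeta\psi'(\zeta)|}{\operatorname{dist}(\psi(\zeta),E)},\qquad \delta=\min_{|w|=\tau}|\operatorname{Re}\psi(w)| .$$
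Since $\|(zI-N)^{-1}\|\le1/\operatorname{dist}(z,W(N))$, we may take $\nu_k=\kappa s_k(\sigma)$. By (2.2), $|\beta_{k,\ell}|\le s_k(1/\tau)s_\ell(1/\tau)/(2\delta)$. By (2.3), the sum in (3.5) is then at most
$$\frac{\kappa^2}{2\delta(1-a\sigma)^4}\sum_{\max\{k,\ell\}>m}\rho^{k+\ell-2}\le\frac{\kappa^2}{\delta(1-a\sigma)^4(1-\rho)^2}\,\rho^m. \qquad ∎$$

**Discussions.** The substitution $z=\psi(\zeta)$ in (3.1) identifies $M_k(N)$ with the $k$th FD function evaluated at $N$, although the proof does not use this fact. For $k\le m$ we have $x_k=\tilde x_k$, and $\gamma_m\ge1$, so $\nu_k=\|M_k(A)\|$ is also allowed in (3.5). This recovers the intermediate form of (2.4) in [16], which has $\|M_k(A)\|$ in place of $\mu_k$.

The bound (3.4) improves on (2.4) in two ways: the terms with $\max\{k,\ell\}=m$ disappear, and the constants $6$ and $9$ both become $4$. Since we estimated only rank-one matrices, the theorem also holds in the Frobenius and nuclear norms.

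No smoothness of $\partial E$ was used. The numerical ranges may touch $\partial E$, and $E$ may be a line segment. In part (a) it is enough that $E$ be star-shaped with respect to every point of $W(A)\cup W(T)$, because Lemma 3.3 uses nothing more.

## 4. Counterexamples

This section explains the two corrections made in section 2.3.

### 4.1. Dependence on the basis

**Proposition 4.1.** *There are a fixed disk $E$ and a sequence of sketched problems satisfying (2.1), with all poles infinite and with $S$ isometric on $\mathcal Q_m$, such that*
$$\|V\|/\|v_1\|\le21^m,\qquad \|X-X_m\|\ge\tfrac14\,25^{m-1}-1 .$$

*Proof.* Let $n>m$, and let $J_n$ be the lower shift matrix of order $n$. Take $A=J_n-22I$, $b=e_1$ and $v_j=(A+2I)^{j-1}b$. Then $V=[v_1,\dots,v_m]$ has norm at most $21^m$. Since $v_{m+1}\notin\mathcal Q_m$, we can choose $S$ isometric on $\mathcal Q_m$ with $Sv_{m+1}=0$. This gives $T=J_m-2I$. Both numerical ranges lie in $E=\{|z+12|\le11\}$, and $\|X\|\le1$. On the other hand,
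$$e_1^TX_me_1=\int_0^\infty\big(e_1^TVe^{tT}e_1\big)^2dt=\int_0^\infty e^{-4t}\Big(\sum_{j<m}\frac{(-20t)^j}{j!}\Big)^2dt\ge\tfrac14\,25^{m-1}.$$
The last step is the extremal property of Laguerre polynomials: $\int_0^\infty e^{-4t}p(t)^2dt\ge(d!)^2/4^{2d+1}$ for every real monic $p$ of degree $d$. ∎

In this example the $\beta_{k,\ell}$ are summable and independent of $m$. Hence (2.4) fails for large $m$ if $\gamma_m$ is replaced by $\|V\|/\|v_1\|$. Likewise, Theorem 3.4(b) fails without the factor $1+\gamma_m$.

### 4.2. Nonconvex sets

The next example adds small ripples to a disk. Their amplitude is Fejér's classical bounded trigonometric polynomial, whose analytic part is large; see [17].

**Proposition 4.2.** *For nonconvex $E$, the error of the standard RKSM can exceed the right side of (2.4) by an arbitrarily large factor. This occurs with $|\alpha_j|\le1/2$, with $E$ symmetric about the real axis and bounded by an analytic Jordan curve, and with a real normal $A$ such that $W(A)$ lies in the interior of $E$.*

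*Proof.* Let
$$R(u)=\frac1{20}\sum_{j=1}^K\frac{u^j}{j},\qquad Q(u)=R(u)-R(1/u),$$
with $K$ so large that $R(1)\ge2$. The classical inequality $|\sum_{j\le K}j^{-1}\sin j\theta|\le1+\pi$ gives $|Q|\le1/2$ on the unit circle.

We keep $K$ fixed and let $d=m-1\to\infty$. All statements below are for sufficiently large $d$. The symbols $o$ and $\mathcal O$ may depend on $K$, whereas $C$ denotes absolute constants.

*The set.* For $|u|\ge1$, the maximum principle gives $|u^{-d}Q(u)|\le1/2$. Define
$$\Psi(u)=u\big(1+u^{-d}Q(u)\big)^{1/d},\qquad\text{so that}\qquad \frac{u\Psi'(u)}{\Psi(u)}=\frac{1+u^{1-d}Q'(u)/d}{1+u^{-d}Q(u)} .$$
The last quotient has positive real part, so $\arg\Psi$ increases strictly along the unit circle. Hence $\Psi$ maps $|u|>1$ conformally onto the exterior of a closed Jordan domain $\Omega$. The boundary of $\Omega$ is analytic and lies in $2^{-1/d}\le|y|\le2^{1/d}$.

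The map $\chi(y)=(y-4)/(y+4)$ sends $|y|<4$ onto the left half-plane, and $\chi(16/y)=-\chi(y)$. Take $E=\chi(\Omega)$. Then
$$\phi\big(\chi(\Psi(u))\big)=\omega(u):=\frac{1+u_0u}{u_0+u},\qquad u_0=-\Psi^{-1}(-4)\to4 .$$
In particular, $\phi(z)\to(15z+17)/8$ locally uniformly in the right half-plane.

*The poles.* The zeros $u_1,\dots,u_d$ of $P(u)=u^d-16^{-d}R(16u)$ lie in $|u|\le1/15$. Take $z_j=\chi(\Psi(1/\overline{u_j}))$. These poles are closed under conjugation, and $\alpha_j=\omega(u_j)$ satisfies $|\alpha_j|\le1/2$. Up to a unimodular constant, $B_d(\omega(u))$ equals
$$\Theta(u)=\frac{P(u)}{u^dP(1/u)}=\frac{u^d-16^{-d}R(16u)}{1-(u/16)^dR(16/u)} .$$

*Size of the bound.* Let $\ell\ge m$, so that $h_\ell(w)=(-w)^{m-\ell}/B_d(w)$. Put
$$\eta_\ell(y)=\phi'(-\chi(y))\,\phi(-\chi(y))^{d-\ell}.$$
This function is analytic on $|y|\le3$. There $|\phi(-\chi(y))|\ge2$ and $|\phi'(-\chi(y))|\le2$, so $|\eta_\ell|\le2^{m-\ell}$.

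In (2.2), evaluate the conjugate of the mean over $w'$ by its only exterior residue, at $w'=\phi(-\overline{\psi(w)})$. Then use the symmetry of $E$ and of the poles, substitute $w=\omega(u)$, and move the remaining contour to $|u|=2$. The result is
$$|\beta_{k,\ell}|=\frac1{2\pi}\bigg|\oint_{|u|=2}h_k(\omega(u))\,\eta_\ell(y)\,\Theta(1/u')\,\frac{\omega'(u)}{\omega(u)}\,du\bigg|, \tag{4.1}$$
where $y=\Psi(u)$ and $u'=\Psi^{-1}(16/y)$.

On this contour, $y=u+o(2^{-d})$, $y^d=u^d+Q(u)$ and $16/u'=u+o(1)$. From $(16/y)^d=(u')^d+Q(u')$ we get $(16/u')^d=y^d+o(1)$. Also $\Theta(u)=u^d+o(1)$. Consequently,
$$16^d\,\Theta(1/u')=y^d-R(u)+o(1)=\Theta(u)-R(1/u)+o(1).$$
The large term $R(u)$ has cancelled, and $|R(1/u)|\le1/20$. Using Cauchy's estimate for $\eta_\ell(y)-\eta_\ell(u)$, we obtain, for all $\ell\ge m$,
$$\big|16^d\eta_\ell(y)\Theta(1/u')-\eta_\ell(u)\Theta(u)\big|\le2^{m-\ell}. \tag{4.2}$$

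On $|u|=2$ we also have $|\omega|\ge7/5$ and $|\omega'/\omega|\le C$. The estimate of Blaschke factors in section 2.2 then gives $|h_k(\omega)|\le C(17/19)^k$.

Consider the integral in (4.1) with $\eta_\ell(u)\Theta(u)$ in place of $\eta_\ell(y)\Theta(1/u')$. For $k\le d$ it vanishes, because
$$\frac{h_k(w)B_d(w)}{w}=\frac{\sqrt{1-|\alpha_k|^2}\;B_d(w)}{(w-\alpha_k)B_{k-1}(w)}$$
has poles only at points $w=\omega(u)$ with $|u|\ge15$. For $k\ge m$ it is at most $C\,2^{m-\ell}(5/7)^{k-m}$ in modulus, because $|h_k(\omega)\Theta|=|\omega|^{m-k}$. By (4.2), the remaining contribution to $16^d|\beta_{k,\ell}|$ is at most $C\,2^{m-\ell}(17/19)^k$.

Summing gives $\sum_{k\ge1}\sum_{\ell\ge m}|\beta_{k,\ell}|\le C\,16^{-d}$. Since $\mu_k\le5$ and $\gamma_m=1$,
$$\text{the right side of (2.4) is at most } C\,16^{-d}. \tag{4.3}$$

*Size of the error.* Let $s=3^{-1/d}$ and $t=s^2/16$. Let $U=\operatorname{diag}(1,\Pi)$, where $\Pi$ is the cyclic shift of order $n-1>d$. Take
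$$A=\chi(sU),\qquad b=(e_1+e_2)/\sqrt2 .$$
Then $A$ is real and normal. Its numerical range lies in the disk $\chi(\{|y|\le s\})$, which is interior to $E$.

Multiplying (1.1) by $e_1$ gives $Xe_1=-(A+\chi(s)I)^{-1}b/\sqrt2$. A direct calculation shows that
$$-\frac1{\chi(s\xi)+\chi(s)}=\text{const}+\frac{(s+4)^2}{8s}\cdot\frac1{1-t\xi},\qquad \frac{(s+4)^2}{8s}\ge3 .$$
Meanwhile $X_me_1\in\mathcal Q_m=\{g(U)b:g\in\mathcal G\}$, where
$$\mathcal G=\Big\{p(\xi)\Big/\prod_{j=1}^d(1-\overline{a_j}\xi):\ \deg p\le d\Big\},\qquad a_j=\frac{s}{\Psi(1/u_j)}=su_j+\mathcal O(15^{-d}).$$
Thus $\|X-X_m\|$ is at least $3/2$ times the root-mean-square distance from $1/(1-t\xi)$ to $\mathcal G$ over the $(n-1)$st roots of unity. As $n\to\infty$ the Gram matrices converge, so this distance tends to the distance in $L^2$ of the unit circle with normalized measure.

Let $\Lambda(\xi)=\xi\prod_j(\xi-a_j)/(1-\overline{a_j}\xi)$. For $g\in\mathcal G$, the function $\overline g\Lambda$ extends analytically from the circle to the disk and vanishes at $0$. Hence $\Lambda(\xi)/(1-t\xi)$ is orthogonal to $\mathcal G$. Its norm is $(1-t^2)^{-1/2}$, and its inner product with $1/(1-t\xi)$ is $\Lambda(t)/(1-t^2)$. The $L^2$ distance is therefore at least $|\Lambda(t)|$. For each $d$ we can thus choose $n$ so large that $\|X-X_m\|\ge|\Lambda(t)|$.

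It remains to evaluate $\Lambda(t)$. On the disk $|y-s|<1-s$ we have $|y^d|<1<|R(y)|$. Hence $|s-16u_j|\ge1-s\ge1/(2d)$ for every $j$. Replacing each $a_j$ by $su_j$ therefore changes $|\Lambda(t)|$ by a factor $1+o(1)$, and
$$16^d|\Lambda(t)|=(1+o(1))\,\frac{16^d\,t\,s^d\,|P(s/16)|}{|(ts)^dP(1/(ts))|}\longrightarrow\frac{R(1)-1/3}{48}.$$
Since $R(1)\to\infty$ as $K\to\infty$, comparison with (4.3) completes the proof. ∎

## 5. Conclusion

The computable error bound for RKSM follows from an interpolation identity for the resolvent, a telescoping sum, and a positivity argument. Sketching enters only through the choice of a left inverse of the basis, so one proof covers both variants of the method. For every admissible enclosing set, the error is at most $C(1+\gamma_m)\rho^m$ with an explicit factor $\rho$. Convexity is used only for the numerical weights, which are not valid for arbitrary sets.

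## References

[1] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Acad. Sci. Paris, Ser. I, 340 (2005), pp. 855–860.

[2] B. Beckermann, *An error analysis for rational Galerkin projection applied to the Sylvester equation*, SIAM J. Numer. Anal., 49 (2011), pp. 2430–2450.

[3] B. Beckermann and M. Crouzeix, *Faber polynomials of matrices for non-convex sets*, arXiv:1310.1356, 2013.

[4] B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009), pp. 3849–3883.

[5] Ju. L. Daleckii and M. G. Krein, *Stability of Solutions of Differential Equations in Banach Space*, AMS, 1974.

[6] V. Druskin, L. Knizhnerman, and V. Simoncini, *Analysis of the rational Krylov subspace and ADI methods for solving the Lyapunov equation*, SIAM J. Numer. Anal., 49 (2011), pp. 1875–1898.

[7] D. Gaier, *The Faber operator and its boundedness*, J. Approx. Theory, 101 (1999), pp. 265–277.

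[8] K. Gallivan, A. Vandendorpe, and P. Van Dooren, *Sylvester equations and projection-based model reduction*, J. Comput. Appl. Math., 162 (2004), pp. 213–229.

[9] L. Knizhnerman and V. Simoncini, *Convergence analysis of the extended Krylov subspace method for the Lyapunov equation*, Numer. Math., 118 (2011), pp. 567–586.

[10] D. Palitta, M. Schweitzer, and V. Simoncini, *Sketched and truncated polynomial Krylov subspace methods: Matrix Sylvester equations*, arXiv:2311.16019.

[11] V. Simoncini, *Computational methods for linear matrix equations*, SIAM Rev., 58 (2016), pp. 377–441.

[12] P. K. Suetin, *Series of Faber Polynomials*, Gordon and Breach, 1998.

[13] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS Colloquium Publications 20.

[14] S. Xu and F. Xue, *Inexact rational Krylov subspace methods for approximating the action of functions of matrices*, Electron. Trans. Numer. Anal., 58 (2023), doi:10.1553/etna_vol58s538.

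[15] F. Xue and T. Zhang, *Sketched tangential rational Krylov methods for large Sylvester and Riccati equations*, arXiv:2612.00955, 2026.

[16] T. Zhang and F. Xue, *A fast tangential rational Krylov subspace method with randomized sketching for large Lyapunov matrix equations*, arXiv:2611.33684, 2026.

[17] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
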